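\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Optimization Problem}
\newcommand{\eq}[1]{Eq.~\eqref{#1}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Femto-Caching with Soft Cache Hits:\\
Greedy Guarantees from a Single Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small cell that lacks a requested content may still satisfy the user
with a related one. Sermpezis, Spyropoulos, Vigneri and Giannakas called
this a soft cache hit, and showed that for overlapping caches and
contents of equal size, greedy placement achieves half of the optimal hit
ratio. Their proof goes through submodularity, a matroid constraint, and
a general approximation theorem. We give a direct proof that cites no
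result. The hit ratio is the probability of a union of events, and the
theorem follows in a few lines from the union bound and one number per
cache, the best gain still available there. The same bound yields their
two single-cache guarantees, with the constant
$\frac12(1-\frac1e)$ for unequal sizes replaced by $\frac13$. Throughout,
we take their algorithms with the errors in the printed pseudocode
corrected.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Caches at the edge of a mobile network hold only a small part of the
content catalogue. Femto-caching~\cite{femto} compensates by letting a
user draw on every cache in range. Sermpezis et al.~\cite{sch} (see
also~\cite{sch-journal}) added \emph{soft cache hits}, in which the user
accepts a cached content related to the one requested. Their main result,
\cite[Theorem~3]{sch}, states that, for contents of equal size, filling
the caches greedily gives at least half of the optimal hit ratio.

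The proof in~\cite{sch} has three stages. The objective is shown to be
monotone and submodular, the capacity constraints are shown to form a
matroid, and the greedy theorem for such problems, due to Fisher,
Nemhauser and Wolsey~\cite{fnw}, is invoked. The comparison between the
greedy and the optimal placement takes place inside that theorem.

Here we make the comparison directly. When the algorithm has finished,
let $\lambda_j$ be the most that one further content in cache $j$ could
gain. Each of the $C$ contents placed in that cache gained at least
$\lambda_j$, so the algorithm has collected at least $C\sum_j\lambda_j$.
By the union bound, it falls short of the optimum by at most
$C\sum_j\lambda_j$. It has therefore collected at least half.

The paper makes this precise and applies it to the other problems
of~\cite{sch}, whose numbering of theorems, problems and algorithms we
keep.
\begin{itemize}[leftmargin=*]
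\item \emph{Hits as events:} We write the hit ratio as the probability of
a union and derive the only inequality we need
(Section~\ref{sec:problem}).
\item \emph{Single cache:} We obtain the ratio $1-\frac1e$ for equal
sizes, and the ratio $\frac13>\frac12(1-\frac1e)$ for unequal sizes. The
latter needs no recurrence or exponential estimate
(Section~\ref{sec:single}).
\item \emph{Femto-caching:} We prove the main theorem
(Section~\ref{sec:femto}, which can be read directly after
Section~\ref{sec:problem}). The proof also covers the delivery model with
equal sizes and nonnegative utilities (Section~\ref{sec:delivery}).
\item \emph{Tightness:} An example with two caches shows that $\frac12$
is the exact worst-case ratio of the greedy algorithm in both models
(Section~\ref{sec:tight}).
\end{itemize}

The contribution is a shorter proof, and its ingredients have precedents.
The closest are the coverage analysis of Chekuri and Kumar~\cite{ck} and
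an observation of Chakrabarty and Cote~\cite{cc} for a single cardinality
constraint. Section~\ref{sec:related} compares the arguments, and
Section~\ref{sec:conclusions} concludes.

\section{Problem Setup}
\label{sec:problem}

\subsection{Network and Caching Model}

\textbf{Network Model}: There are $N$ users and $M$ small cells, each
with a cache. User $i$ is in range of cache $j$ with probability
$q_{ij}$.

\textbf{Content Model}: There are $K$ contents, and content $n$ has size
$s_n>0$. User $i$ asks for content $k$ with probability $p_k^i$, and
would accept content $n$ in its place with probability
$u_{kn}^i\in[0,1]$, where $u_{kk}^i=1$.

\textbf{Cache Model}: Each cache has capacity $C$. An \emph{item} is a
pair $v=(n,j)$ with $s_n\le C$, standing for a copy of content $n$ in
cache $j$. (Larger contents can be requested but never stored. We assume
that some item exists.) A \emph{placement} is a set $S$ of items. It is
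\emph{feasible} if the sizes in each cache add up to at most $C$. By
\emph{equal sizes} we mean that all $s_n=1$ and that $C$ is a positive
integer. In that case we may assume $C\le K$, since further capacity
cannot be used.

We write $\OPT$ for the largest value of the objective $f$ on a feasible
placement. All algorithms start from the empty placement and break ties
arbitrarily.

\subsection{Soft Cache Hits as Events}
\label{sec:events}

The hit ratios of~\cite{sch}, recalled in \eq{eq:single} and
\eq{eq:femto} below, have the form
\begin{equation}\label{eq:form}
f(S)=\sum_{r} w_r\Bigl(1-\prod_{v\in S}(1-a_{rv})\Bigr),
\end{equation}
where $r=(i,k)$ ranges over requests, $w_r\ge0$ and $a_{rv}\in[0,1]$.
Scaling $f$ changes neither the algorithms nor their ratios. Leaving
aside the trivial case $f\equiv0$, we may thus take $\sum_r w_r=1$.

Draw a request $r$ with probability $w_r$. Then toss an independent coin
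for \emph{every} item $v$, stored or not, with success probability
$a_{rv}$. Let $A_v$ be the event that this coin succeeds. \eq{eq:form}
says that
\begin{equation}\label{eq:union}
f(S)=P\{H(S)\},\quad\text{where}\quad H(S)=\bigcup_{v\in S}A_v .
\end{equation}
Hence $f(\emptyset)=0$, and the \emph{gain} of an item is
\begin{equation}\label{eq:gain}
\Delta(v\mid S)\doteq f(S\cup\{v\})-f(S)=P\{A_v\setminus H(S)\}.
\end{equation}
Gains are nonnegative, they are zero for items already stored, and they
can only decrease as $S$ grows. So the \emph{best rate} at cache $j$,
\begin{equation}\label{eq:rate}
\lambda_j(S)\doteq\max_{n:\,s_n\le C}\frac{\Delta((n,j)\mid S)}{s_n},
\end{equation}
is nonnegative and can only decrease as $S$ grows.

\begin{lemma}\label{lemma:bound}
For every placement $S$,
\begin{equation*}
\OPT\le f(S)+C\sum_{j=1}^{M}\lambda_j(S).
\end{equation*}
\end{lemma}
\begin{proof}
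Let $O$ be an optimal placement. The event $H(O)$ is covered by $H(S)$
and the events $A_v\setminus H(S)$, $v\in O$. By the union bound,
\begin{equation*}
\OPT\le f(S)+\sum_{(n,j)\in O}s_n\lambda_j(S).
\end{equation*}
The sizes that $O$ puts in each cache add up to at most $C$.
\end{proof}

\section{Single Cache with Soft Cache Hits}
\label{sec:single}

\subsection{Soft Cache Hit Ratio}

With one cache we omit the index $j$ and identify items with contents.
The objective of~\cite{sch} is
\begin{equation}\label{eq:single}
f(S)=\sum_{i=1}^{N}\sum_{k=1}^{K}p_k^i\,q_i
\Bigl(1-\prod_{n\in S}(1-u_{kn}^i)\Bigr).
\end{equation}
This is \eq{eq:form} with $w_r=p_k^iq_i$ and $a_{rn}=u_{kn}^i$.

\subsection{Equal Content Sizes}

\begin{problem}\label{problem:single}
Maximize \eq{eq:single} over feasible placements, for equal sizes.
\end{problem}

\begin{lemma}\label{lemma:hard}
Optimization Problem~\ref{problem:single} is NP-hard, and so are
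Optimization Problems~\ref{problem:sizes}--\ref{problem:delivery} below.
\end{lemma}

One reduction serves all four problems; see Appendix~\ref{app:hard}.

\smallskip
\noindent\textbf{Algorithm 1.} Store a content of largest gain among
those not yet stored. Repeat until $C$ contents are stored.

\begin{theorem}\label{thm:single}
For Optimization Problem~\ref{problem:single}, the output $S^*$ of
Algorithm~1 satisfies $f(S^*)\ge(1-\frac1e)\,\OPT$.
\end{theorem}
\begin{proof}
This is the classical recurrence~\cite{nwf}. A step taken from the
placement $S$ gains $\lambda(S)$, which is at least $(\OPT-f(S))/C$ by
Lemma~\ref{lemma:bound}. After $C$ steps, therefore,
$\OPT-f(S^*)\le(1-\frac1C)^C\,\OPT\le\OPT/e$.
\end{proof}

\subsection{Different Content Sizes}

\begin{problem}\label{problem:sizes}
Maximize \eq{eq:single} over feasible placements, for arbitrary sizes
$s_n>0$.
\end{problem}

\noindent\textbf{Algorithm 2.} Make two runs, each from the empty cache.
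A run repeatedly examines the best item that it has not yet examined,
stores it if it fits, and rejects it otherwise. The first run ranks items
by $\Delta(n\mid S)/s_n$ and the second by $\Delta(n\mid S)$, where $S$
is the current placement. Return the better of the two results $S^{(1)}$
and $S^{(2)}$.

\smallskip
This is the rule of~\cite{celf}, on which~\cite{sch} relies.
Appendix~\ref{app:code} lists the differences from the pseudocode printed
in~\cite{sch}.

\begin{theorem}\label{thm:sizes}
For Optimization Problem~\ref{problem:sizes}, the output $S^*$ of
Algorithm~2 satisfies
\begin{equation*}
f(S^*)\ge\tfrac13\,\OPT\ge\tfrac12\bigl(1-\tfrac1e\bigr)\,\OPT .
\end{equation*}
\end{theorem}
\begin{proof}
If the first run stores every item, it is optimal. Otherwise, let $\ell$
be the first item it rejects, and let $S$ be its placement at that
moment. Every item examined so far had the best rate at its turn, and the
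best rate only decreases. Thus each $n\in S$ gained at least
$s_n\lambda(S)$, and
$f(\{\ell\})\ge\Delta(\ell\mid S)=s_\ell\lambda(S)$. The total size of
$S\cup\{\ell\}$ exceeds $C$, so with Lemma~\ref{lemma:bound} we get
\begin{equation*}
f(S)+f(\{\ell\})\ \ge\ C\lambda(S)\ \ge\ \OPT-f(S).
\end{equation*}
Now $f(S)\le f(S^{(1)})$. Also $f(\{\ell\})\le f(S^{(2)})$, because the
second run begins by storing a best single item. Hence
$\OPT\le3f(S^*)$. The remaining inequality holds because $e<3$.
\end{proof}

\section{Femtocaching with Related Content Recommendation}
\label{sec:femto}

We come to the main theorem, in which a user may reach several caches.

\begin{problem}\label{problem:femto}
For equal sizes, maximize over feasible placements
\begin{equation}\label{eq:femto}
f(S)=\sum_{i=1}^{N}\sum_{k=1}^{K}p_k^i
\Bigl(1-\prod_{(n,j)\in S}(1-u_{kn}^i\,q_{ij})\Bigr).
\end{equation}
\end{problem}

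This is \eq{eq:form} with $w_r=p_k^i$ and
$a_{r,(n,j)}=u_{kn}^iq_{ij}$.

\smallskip
\noindent\textbf{Algorithm 3.} Among the items that are not yet stored
and whose cache is not full, store one of largest gain. Repeat until all
caches are full. (See Appendix~\ref{app:code} for a misprint
in~\cite{sch}.)

\begin{theorem}\label{thm:femto}
For Optimization Problem~\ref{problem:femto}, the output $S^*$ of
Algorithm~3 satisfies $f(S^*)\ge\frac12\,\OPT$.
\end{theorem}
\begin{proof}
A step that stores a content in cache $j$, taken from a placement
$S\subseteq S^*$, gains $\lambda_j(S)\ge\lambda_j(S^*)$. There are $C$
such steps for each $j$. Adding up the gains and applying
Lemma~\ref{lemma:bound},
\begin{equation*}
f(S^*)\ \ge\ C\sum_{j=1}^{M}\lambda_j(S^*)\ \ge\ \OPT-f(S^*).\qedhere
\end{equation*}
\end{proof}

\emph{Remark:} For different integer capacities $C_j$, replace
$C\sum_j\lambda_j$ by $\sum_jC_j\lambda_j$ here and in
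Lemma~\ref{lemma:bound}. The proof also never compares gains in different
caches. The caches may thus be visited in any order, as in the locally
greedy method of~\cite{fnw}, provided that each step stores a best
content for the cache visited.

\section{Femtocaching with Related Content Delivery}
\label{sec:delivery}

In the second model of~\cite{sch}, the network itself chooses the
substitute, and $u_{kn}^i$ measures the user's satisfaction with it. We
take these utilities to be arbitrary nonnegative numbers.

\begin{problem}\label{problem:delivery}
For equal sizes, maximize over feasible placements
\begin{equation}\label{eq:delivery}
f(S)=\sum_{i=1}^{N}\sum_{k=1}^{K}p_k^i
\max_{(n,j)\in S}u_{kn}^i\,q_{ij},
\end{equation}
where $u_{kn}^i\ge0$ and an empty maximum is $0$.
\end{problem}

\begin{corollary}\label{cor:delivery}
For Optimization Problem~\ref{problem:delivery}, the output $S^*$ of
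Algorithm~3 satisfies $f(S^*)\ge\frac12\,\OPT$.
\end{corollary}
\begin{proof}
Let $W>0$ be an upper bound on the utilities. Draw $(i,k)$ with
probability $p_k^i/N$ and, independently, $\theta$ uniformly from
$[0,W]$. Put $A_{(n,j)}=\{\theta<u_{kn}^iq_{ij}\}$. Given $(i,k)$, the
union of these events over $S$ has probability
$\max_{(n,j)\in S}u_{kn}^iq_{ij}/W$. So $f/(NW)$ satisfies
\eq{eq:union}, the only property of the objective used to prove
Lemma~\ref{lemma:bound} and Theorem~\ref{thm:femto}.
\end{proof}

\section{Worst-Case Performance}
\label{sec:tight}

The standard bad example for greedy algorithms can be realized in this
model. Take two caches with $C=1$ and two contents $a,b$, with
$u_{kn}^i=1$ for $k=n$ and $0$ otherwise. User~1 always reaches both
caches and always asks for $a$. User~2 always reaches cache~1 and never
cache~2. This user asks for $a$ with probability $\varepsilon\in(0,1)$,
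and for $b$ otherwise. \eq{eq:femto} and \eq{eq:delivery} then coincide.

The initial gains of $(a,1)$, $(a,2)$, $(b,1)$, $(b,2)$ are
$1+\varepsilon$, $1$, $1-\varepsilon$, $0$. Algorithm~3 stores $(a,1)$,
after which cache~2 can gain nothing. Its value is $1+\varepsilon$,
whereas $\{(b,1),(a,2)\}$ has value $2-\varepsilon$. Letting
$\varepsilon\to0$ shows that the constant in Theorem~\ref{thm:femto} and
Corollary~\ref{cor:delivery} is best possible. In particular,
although~\cite{sch} refers to its Theorem~1 when treating the delivery
model, the greedy ratio $1-\frac1e$ does not extend to several caches.

\section{Related Work}
\label{sec:related}

\textbf{Greedy Placement in Several Caches.} The ratio $\frac12$ for a
monotone submodular function under a matroid constraint is due to Fisher,
Nemhauser and Wolsey~\cite{fnw}. Both~\cite{femto} and~\cite{sch} check
its hypotheses and then quote it. The shortest complete proof of this
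kind that we know has three steps. It verifies submodularity. It derives
$f(O)\le f(S)+\sum_{v\in O}\Delta(v\mid S)$ by ordering $O$ and
telescoping~\cite{nwf}. It then matches each optimal item with a distinct
greedy step at which that item was available. In our proof,
\eq{eq:union} turns the first two steps into a set inclusion and the
union bound, and the numbers $\lambda_j$ make the matching unnecessary.
The optimal placement appears only in Lemma~\ref{lemma:bound}, which does
not refer to any algorithm.

Two earlier arguments are closer still. Chekuri and Kumar~\cite{ck}
analyze the greedy algorithm directly for maximum coverage with at most
one set from each group. Chakrabarty and Cote~\cite[Section~2]{cc}
observe that, under a cardinality constraint $C$, the greedy value is at
least $C$ times the largest remaining gain, and that this certifies the
ratio $\frac12$. For general matroids they construct a dual solution of a
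linear program with rank constraints~\cite[Section~4.1]{cc}. The proof of
Theorem~\ref{thm:femto} is their cardinality observation applied to each
cache separately, and it needs no rank function or linear program.
Compared with these two works the saving is modest, and we claim no new
general technique.

\textbf{Unions of Events.} Tossing all coins in advance, so that a random
objective becomes a coverage function, is a device familiar from Kempe,
Kleinberg and Tardos~\cite{kkt}. Gittins and Harper~\cite{gh} study the
greedy choice of a fixed number of events to maximize the probability of
their union. Hardness for the related model of similarity caching is
proved in~\cite{gln}.

\textbf{Contents of Different Sizes.} The constant $\frac12(1-\frac1e)$
comes from~\cite{kmn,celf}, and its usual proof solves a size-weighted
recurrence. The proof of Theorem~\ref{thm:sizes} instead applies
Lemma~\ref{lemma:bound} once. A bound of the same shape, twice the greedy
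value plus one item, is obtained in~\cite{afllr} for a randomized
algorithm, by maintaining an auxiliary fractional solution. Longer
arguments give better constants than $\frac13$. Wolsey~\cite{wolsey}
obtains about $0.357$, and Baliga, Xie and Byju~\cite{bxb} give a
computer-assisted proof that the exact ratio of the rule in Algorithm~2,
over all monotone submodular functions, is about $0.42944$.

\section{Conclusions}
\label{sec:conclusions}

Once the soft cache hit ratio is written as the probability of a union,
the three greedy guarantees of~\cite{sch} follow from one inequality.
Used at the final placement, it gives $\frac12$ for overlapping caches
with equal sizes. For a single cache, it gives $\frac13$ for arbitrary
sizes when used at the first rejection, and $1-\frac1e$ for equal sizes
when used at every step.

\appendices

\section{Proof of Lemma~\ref{lemma:hard}}
\label{app:hard}

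A vertex set \emph{dominates} its members and their neighbours. Given a
graph $G$ and an integer $C$, it is NP-complete to decide whether some
set of at most $C$ vertices dominates all of $G$~\cite[Problem~GT2]{gj}.

Take one user, always in range of one cache of capacity $C$. Let the
contents be the vertices of $G$, with unit sizes and equal popularity.
Put $u_{kn}=1$ if $k$ and $n$ are equal or adjacent, and $u_{kn}=0$
otherwise. Each of \eq{eq:single}, \eq{eq:femto} and \eq{eq:delivery} is
then the fraction of vertices dominated by $S$. In all four problems,
$\OPT=1$ if and only if the required vertex set exists.\hfill$\square$

\section{Corrections to the Printed Pseudocode}
\label{app:code}

\textbf{Algorithm 3.} The listing in~\cite{sch} adds the selected item in
both branches of the capacity test, so it would store the whole catalogue
in every cache. The branch for a full cache should leave the placement
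unchanged. Since a full cache stays full, the corrected listing is the
algorithm of Section~\ref{sec:femto}.

\textbf{Algorithm 2.} Three corrections are needed. The selection must
range over contents not yet examined, or a rejected content could be
selected forever. The capacity test must use the true sizes in both runs,
or the output could be infeasible. Finally, the first run must rank by
$\Delta(n\mid S)/s_n$, where the listing has $f(S\cup\{n\})/s_n$.
Contents larger than $C$ are then always rejected, so omitting them from
the items changes nothing.

Without the third correction there is no constant guarantee. Take one
user, always in range, who accepts no substitutes. Then $f$ is
proportional to the total popularity weight stored. Let $C=5m$ with an
integer $m\ge2$. Use one content with (weight, size) equal to $(1,1)$,
one with $(2,5m)$, $m$ with $(1,5)$, and $3m$ with $(0,2)$. With the
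printed ranking, the first run stores the $(1,1)$ content. It then
prefers the $(0,2)$ contents, since
$\frac12>\max\{\frac25,\frac3{5m}\}$, and stores them until nothing else
fits. The second run stores only the $(2,5m)$ content. The output has
weight $2$, while the optimum has weight at least $m$.

\end{document}
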